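# Spectral Correlations Beyond the Diagonal Approximation for Randomly Perturbed Quantum Cat Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the diagonal approximation, the semiclassical theory of spectral form factors keeps certain families of periodic orbits and discards the rest without an estimate. We obtain off-diagonal terms rigorously for the exact $N$-dimensional propagators of nonlinear, uniformly hyperbolic kicked cat maps, at times up to a small power of $N$. The average is over an ensemble of sufficiently smooth kick potentials, which may be independent of $N$ or may shrink to one given map. To any prescribed order in $1/N$, the moments of the traces are those of the circular ensemble reweighted by a polynomial in the first $O(\log N)$ traces. The required smoothness and the range of times depend on the order. For times beyond $C\log N$ in this range, and without time reversal symmetry, Wick's rule holds to the same order. With time reversal symmetry we obtain $K_2=2\tau-2\tau^2+2\tau^3+o(\tau^3)$, which contains the Sieber–Richter term, and $K_k\sim(-2)^{k-1}(k-2)!\,|\tau_1\cdots\tau_k|$ for every connected form factor of order $k\ge3$.

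PACS numbers: 05.45.Mt, 03.65.Sq

## I. INTRODUCTION

When a classical system is chaotic, its quantum levels are expected to fluctuate like the eigenvalues of a random matrix [1]. For a quantum map, a unitary matrix $U$ of dimension $N=1/2\pi\hbar$, the models are the circular orthogonal and unitary ensembles (COE and CUE). The level correlations are encoded in the traces $t_n={\rm Tr}\,U^n$. Their joint cumulants give the form factors $K_k$, which are functions of the scaled times $\tau=n/N$.

The trace formula writes $t_n$ as a sum over periodic orbits. By pairing each orbit only with itself and its symmetric images, Berry obtained the leading term of $K_2$ from the Hannay–Ozorio de Almeida sum rule [2]. Shukla [3] asked how far the agreement with random matrices extends to higher correlations. Assuming uncorrelated actions, she found Wick's rule for $1\ll n\ll N$, with negligible odd form factors. She noted that the further terms would require a knowledge of action correlations, whose existence had been argued in [4].

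Sieber and Richter [5] later identified orbit pairs that give the term $-2\tau^2$ of the COE. Their calculation was extended to all powers of $\tau$ [6] and to higher correlations [7]. These derivations do not bound the exponentially many terms they omit, nor the error of the trace formula.

On the rigorous side, trace formulas beyond the Ehrenfest time are known for Anosov maps [8]. Smoothed spectral statistics have been treated for randomly perturbed Schrödinger operators at Anosov energies [9] and for random hyperbolic surfaces [10], where the limit comes from the diagonal terms. Off-diagonal terms have also been calculated for graphs and for random phase models of spin chains [11]. To our knowledge, not even the Sieber–Richter term has been proved for the quantization of a smooth chaotic system.

In this paper we prove such results for kicked cat maps with a random smooth potential. The same potential acts in every period. We consider times up to $N^c$, with $c>0$ small and dependent on the desired accuracy. Theorem 1 says that in this range everything non-universal is carried by the first $O(\log N)$ traces. Theorems 2 and 3 then answer the question of [3] for this model and range. In the unitary class, all corrections to Wick's rule cancel at times beyond $C\log N$. In the orthogonal class they do not: for example, $K_3\sim4|\tau_1\tau_2\tau_3|$. We also find the leading term through which the short times enter $K_2$.

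The method computes no action differences. We mark many well separated stretches of a long orbit. After averaging, at least one of them is followed by exactly one stretch of a conjugate orbit, except in very rare configurations. Classical mixing allows such a pair of stretches to be cut out, and unitarity turns what remains into a product of traces. This gives a recursion in powers of $1/N$, which the circular ensembles also satisfy.

The idea that short orbits and unitarity determine the long-time correlations goes back, in heuristic form, to Bogomolny and Keating [12]. Our non-universal term is of the type found for disordered metals by Kravtsov and Mirlin [13]. Averaging over perturbations that vanish with $\hbar$ was proposed by Zirnbauer [14].

Section II describes the circular ensembles, the maps and two semiclassical estimates. Section III states the recursion and derives the correlations from it. Section IV proves the recursion, and Section V lists what remains open. Three lemmas are proved in the appendices.

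## II. PRELIMINARIES

Throughout, $N$ is large, $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x\in\mathbb R$ to $\mathbb Z$. Note that $t_{-n}=\bar t_n$ and $t_0=N$.

A *monomial* is a product $X=t_{n_1}\cdots t_{n_k}$ with all $n_i\neq0$. Its *degree* is $k$ and its *length* is $\sum|n_i|$. Degrees will be bounded and lengths will be $O(\Lambda)$, where $\Lambda=N^c$. We write $O^*(y)$ for a quantity bounded by $C\Lambda^Cy$. Constants $C$ may depend on all fixed parameters except $c$, which is chosen last and sufficiently small.

For $\sum n_i=0$, the connected form factor is
$$K_k=\frac1N\,\kappa(t_{n_1},\dots,t_{n_k}),\qquad \tau_i=\frac{n_i}N,$$
where $\kappa$ is the joint cumulant.

### A. Random Matrix Results

#### 1. The circular ensembles

Let $\langle\cdot\rangle_\beta$ be the average over the COE ($\beta=1$) or CUE ($\beta=2$), and put $g=2/\beta$. Let $\langle\cdot\rangle_G$ treat $t_1,t_2,\dots$ as independent centered circular complex Gaussians with $\langle|t_n|^2\rangle_G=gn$. This is Wick's rule. We use three known facts [16–18]:
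$$\langle|t_n|^{2q}\rangle_\beta\le C_q\,n^q\qquad(0<qn\le N/2),\tag{2.1}$$
$$\langle X\rangle_2=\langle X\rangle_G\qquad(X\text{ of length at most }N),\tag{2.2}$$
$$K_2^{\rm COE}=2\tau-\tau\sum_{m=1}^n\frac1{m+(N-1)/2}=2\tau-\tau\ln(1+2\tau)+O\Big(\frac{\tau^2}{N^2}\Big)\qquad(0<n\le N).\tag{2.3}$$

By rotation invariance, cumulants in the circular ensembles vanish unless $\sum n_i=0$. The following lemma is proved in Appendix A by the method of loop equations (compare [19]).

**Lemma 1.** *Let $k\ge2$, $0<|n_i|=O(\Lambda)$ and $\sum n_i=0$. With $c_k=(-2)^{k-1}(k-2)!$,*
$$\kappa^{\rm COE}(t_{n_1},\dots,t_{n_k})=2|n_1|\,\delta_{k,2}+c_k\frac{|n_1\cdots n_k|}{N^{k-1}}+O^*(N^{-k}).$$

In particular, for both values of $\beta$,
$$\langle X\rangle_\beta=\langle X\rangle_G+O^*(1/N).\tag{2.4}$$

#### 2. Diagrams

For $n>0$, draw $t_n$ as a *forward* cycle of $n$ letters $U$, and $t_{-n}$ as a *backward* cycle of $n$ letters $\bar U$. Each letter has two legs, its row and column index. A *wire* joins the column leg of each letter to the row leg of the next. Thus $X=W(\mathbf U)$, where $\mathbf U$ is the tensor product of all the letters and $W$ is contraction along the wires.

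For $\beta=2$ we call the row legs *slots*. For $\beta=1$, where $U$ is symmetric, all legs are slots. A cycle of $n$ letters therefore has $gn$ slots.

For forward slots $u,u'$, let $S_{uu'}$ exchange the two indices. For a forward slot $u$ and a backward slot $v$, let $E_{uv}$ act on these two indices with matrix elements $\delta_{pq}\delta_{p'q'}$ between $(p,q)$ and $(p',q')$.

The CUE is invariant under $U\to GU$, and the COE under $U\to GUG^{\rm t}$, for unitary $G$. Hence $\langle\mathbf U\rangle_\beta$ is fixed when $G$ acts on the forward slots and $\bar G$ on the backward slots. Differentiate, and extend the resulting identity complex linearly to the generator $|p\rangle\langle q|$. Then apply $|q\rangle\langle p|$ at a forward slot $u$ and sum over $p,q$. This gives
$$\Big(N+\sum_{u'\ne u}S_{uu'}-\sum_vE_{uv}\Big)\langle\mathbf U\rangle_\beta=0.\tag{2.5}$$

Inserting $p$ operators $S$ or $E$ between $W$ and $\mathbf U$ cuts the wires at $2p$ points. The resulting *arcs*, some possibly without letters, are reconnected into *loops* at $2p$ *corners*. The two corners of an $E$ join forward arcs to backward arcs, and those of an $S$ join forward arcs to forward arcs.

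Each loop is the trace of a word in $U$ and $U^\dagger$. By unitarity it equals $t_m$, where $m$ is its number of forward letters minus its number of backward letters. We call a loop *null* if $m=0$. Its value is then $N$.

### B. The Quantum Map and Its Classical Limit

Fix an even integer $a\ge4$. There are $L$ kicks per period, with real 1-periodic potentials $V_0,\dots,V_{L-1}$. We take either $L=1$, with $\beta=1$, or $L=3$, with $\beta=2$. On $\mathbb C^N$ put
$$F_{pq}=N^{-1/2}e(-pq/N),\qquad B_l={\rm diag}\ e\Big(\frac{ap^2}{2N}+NV_l(p/N)\Big),$$
$$U=B_0^{1/2}\,F\,B_1F\cdots B_{L-1}F\,B_0^{1/2}.\tag{2.6}$$
For $L=1$ this is the symmetric matrix $B_0^{1/2}FB_0^{1/2}$. The matrix (2.6) is the usual quantization [20] of the area preserving torus map $\mathcal M$ given by $L$ steps of
$$x_{t+1}+x_{t-1}=ax_t+V_t'(x_t)\pmod1,\tag{2.7}$$
where the index of $V$ is taken modulo $L$.

Let $\varphi_0=1$, and $\varphi_j=\sqrt2\cos2\pi jx$, $\varphi_{-j}=\sqrt2\sin2\pi jx$ for $j>0$. The potentials are random:
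$$V_l=\sum_jv_{l,j}\varphi_j,\qquad v_{l,j}=v^0_{l,j}+\sigma_j\omega_{l,j}.$$
The $\omega_{l,j}$ are independent, with a fixed $C^\infty$ density supported in $[-1,1]$. The numbers $\sigma_j\ge0$ may depend on $N$. We write $\langle\cdot\rangle$ for this average. For fixed $C_0$, $r>0$ and $0<\nu\le1/20$, we assume for all large $N$:

* **(H1)** Every realization satisfies $\sup|V_l''|\le1/2$ and $\sum_j|j|^5|v_{l,j}|\le C_0$.
* **(H2)** $\sigma_j\ge N^{-1/2}$ for $|j|\le N^\nu$.
* **(H3)** Every realization satisfies $\sum_{|j|>N^{1/10}}|v_{l,j}|\le N^{-r}$.

There are two main examples. In both, the $V^0_l=\sum_j v^0_{l,j}\varphi_j$ are arbitrary $C^\infty$ potentials with $\sup|(V_l^0)''|<1/2$.

*A fixed ensemble.* Take $\sigma_j=\sigma(1+|j|)^{-p}$, with $p\ge10r+7$ and $\sigma>0$ small. The ensemble does not depend on $N$, and (H2) holds with $\nu=1/3p$.

*One map with vanishing noise.* Take $\sigma_j=N^{-1/2}$ for $|j|\le N^{1/20}$ and $\sigma_j=0$ otherwise. The noise tends to zero in $C^5$, and (H3) holds for every $r$.

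Deleting the modes $|j|>N^{1/10}$ changes $U$ by $O(N^{1-r})$ in norm. It therefore changes a monomial of degree at most $k$ and length at most $N$ by
$$O(N^{k+2-r}).\tag{2.8}$$
**In all lemmas and propositions below, these modes have been deleted.** Then $|V_l''|\le3/4$ on the real axis. On the strip $|{\rm Im}\,z|\le N^{-1/5}$ we have $|V_l''|\le1$ and $|V_l'''|\le C$.

Since $a+V_l''\ge3$, the cone criterion shows that $\mathcal M$ is Anosov. These maps lie in a $C^3$-compact family of area preserving Anosov maps. We use two standard facts, with constants uniform on such a family [21].

First, the correlation of two smooth observables after $s$ iterations is at most $Ce^{-s/C}$ times the product of their $C^2$ norms. Second,
$$\sum_{\mathcal M^ny=y}|\det(1-D\mathcal M^n(y))|^{-1}\le C.\tag{2.9}$$
Indeed, these periodic points have disjoint Bowen balls, whose areas are comparable with the terms of the sum.

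### C. Semiclassical Sums

Insert a position sum at every kick. The cycles of a monomial $X$ then carry $\ell$ *sites*, where $\ell$ is $L$ times the length. A site $t$ has a *type* in $\mathbb Z_L$, and the wires are the sites of type $0$. Put $\epsilon_t=1$ on forward sites and $\epsilon_t=-1$ on backward sites. Define
$$Z[f]=N^{-\ell/2}\!\!\sum_{x\in(N^{-1}\mathbb Z/\mathbb Z)^\ell}\!\!e(N\Phi(x))f(x),\qquad\Phi=\sum_t\epsilon_t\Big(\frac a2x_t^2+V_t(x_t)-x_tx_{t+1}\Big).$$
Then $Z[1]=X$.

An *orbit* is a solution $x\in(\mathbb R/\mathbb Z)^\ell$ of (2.7) on all the cycles. Its amplitude is
$$A_x=(\det H)^{-1/2},\qquad(Hs)_t=(a+V_t''(x_t))s_t-s_{t-1}-s_{t+1}.$$
Since $H\ge1$, we have $A_x\le1$. By Hill's formula, the factor of $A_x^2$ belonging to one cycle is the corresponding term of (2.9).

By uniform convexity, for each $m\in\mathbb Z^\ell$ the equations
$$ax_t+V_t'(x_t)-x_{t-1}-x_{t+1}=m_t\tag{2.10}$$
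have exactly one real solution $x(m)$. This identifies the orbits with $\mathbb Z^\ell/H_0\mathbb Z^\ell$, where $H_0$ is $H$ at $V=0$. There are at most $(a+2)^\ell$ of them.

We need only an upper bound in place of the trace formula. It is proved in Appendix B. Put $y_0=N^{-2/5}$.

**Lemma 2.** *Let $\ell\le N^{1/10}$, and let $f$ be entire and 1-periodic in each variable. Then*
$$|Z[f]|\le2\sum_{{\rm orbits}\ x}A_x\sup_{|z-x|_\infty\le2y_0}|f(z)|+e^{-N^{1/6}}\sup|f(z)|,$$
*where both suprema are restricted to $|{\rm Im}\,z|_\infty\le y_0$.*

Next put $J=\lfloor N^\nu\rfloor$ and $\eta=J^{-1/2}$. Let $\chi$ be the convolution of the indicator of $\{\|x\|\le3\eta\}$ with a Gaussian density of standard deviation $N^{-1/5}$. It is entire and periodic, with $0\le\chi\le1$ on the real axis. For $|{\rm Im}\,z|\le2y_0$ we have $|\chi|\le\exp(2N^{-2/5})$ and
$$|\chi(z)-1|\le e^{-N^{1/5}}\ \text{ if }\|{\rm Re}\,z\|\le2\eta,\qquad|\chi(z)|\le e^{-N^{1/5}}\ \text{ if }\|{\rm Re}\,z\|\ge4\eta.\tag{2.11}$$

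A forward and a backward path that are forced to stay close evolve by the following maps on $N\times N$ matrices:
$$\mathcal T_l(O)=FB_l(\chi\circ O)B_l^\dagger F^\dagger,\qquad(\chi\circ O)_{pq}=\chi\Big(\frac{p-q}N\Big)O_{pq}.$$
These are Hilbert–Schmidt contractions for any real potentials. The next lemma, proved in Appendix C, is close to known relaxation results for noisy quantum maps [15].

**Lemma 3.** *For each $b$ there is $C$ such that, for every realization and $C\log N\le T\le N$, the map $(\mathcal T_{L-1}\cdots\mathcal T_0)^T$ differs from $O\mapsto N^{-1}({\rm Tr}\,O)\mathbb 1$ by at most $N^{-b}$ in operator norm on Hilbert–Schmidt space.*

## III. HIGHER ORDER SPECTRAL CORRELATIONS

We first set up the recursion. We then illustrate it on the second order correlation, before treating all orders.

### A. Cutting a Long Trace

Fix an integer $M$ and let $T\ge1$. Consider a monomial $X=t_nY$ with $n\ge30MT$. On the cycle of $t_n$ choose $M$ row legs $u_1,\dots,u_M$, called *marks*, cyclically at least $30T$ letters apart.

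A backward slot is *available* if its cycle has more than $2T$ letters. Two backward slots *conflict* if they lie on the same cycle and their wires are at most $2T$ letters apart. In particular, a slot conflicts with itself. Define
$$Q_X=\sum_{I\subset\{1,\dots,M\}}(-N)^{-|I|}\sum_{(v_i)_{i\in I}}W\Big(\prod_{i\in I}E_{u_iv_i}\,\mathbf U\Big),\tag{3.1}$$
where the $v_i$ are available and no two conflict. By Section II A, $Q_X$ is a polynomial in the traces. It is the same polynomial for the kicked map and for the circular ensemble with the same $\beta$.

**Lemma 4.** *We have*
$$Q_X=t_nY-gn\,\frac{\partial Y}{\partial t_{-n}}+\frac1NP_X.\tag{3.2}$$
*The monomials of $P_X$ have degree at most $\deg X+M$ and length at most that of $X$. The sum of the moduli of its coefficients is $O^*(1)$.*

*Proof.* There are $O^*(1)$ terms in (3.1). A term with $I\neq\emptyset$ has $|I|$ backward arcs, and each new loop contains at least one of them. This gives the bound on the degree, and reconnection cannot increase the length.

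The term carries a negative power of $N$ unless there are $|I|$ null loops. In that case each loop consists of one forward and one backward arc of equal length. Going around the marked cycle, each $v_i$ then determines the next, and the backward cycle must have exactly $n$ letters.

Conversely, each of the $gn$ slots of a factor $t_{-n}$ of $Y$ starts one such arrangement, and it has no conflicts. Finally, $\sum_{I\ne\emptyset}(-1)^{|I|}=-1$. ∎

The following two propositions, proved in Section IV, say that $Q_X$ has negligible mean in both ensembles.

**Proposition 1.** *If $Y'$ is a monomial of bounded degree in the $t_m$ with $|m|\le T$, then*
$$\langle Q_XY'\rangle_\beta=O^*(N^{-\lfloor M/3\rfloor/5}).$$

**Proposition 2.** *Fix $D$ and $b$, and let $X$ have degree at most $D$ and length at most $\Lambda$.*

*(i) $|\langle X\rangle|\le C(\ell+2)^C$.*

*(ii) For every sufficiently large $M$ there is $C$ such that, if $T\ge C\log N$ and $X=t_nY$ with $n\ge30MT$, then $\langle Q_X\rangle=O^*(N^{-b})$.*

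### B. $2^{\rm nd}$-Order Correlation

The following calculation shows how an off-diagonal term arises. It is not needed for the general proof.

Take $\beta=1$ and $X=|t_n|^2$. The leading part of (3.2) is $|t_n|^2-2n$, which gives the diagonal approximation.

The exponents of the loops add up to zero, so a term of order exactly $1/N$ has $|I|-1$ loops, all null. The set $I$ then splits into two groups of cyclically consecutive elements. Each group is matched rigidly to the backward cycle, and the two have opposite orientations. This is the geometry of Sieber and Richter. If the groups span $p$ and $p'$ letters, the slots can be chosen in $2n(n-p-p'-4T-1)$ ways.

Summing the sign over the interior marks of a group leaves only two kinds of group: a single mark, with sign $-1$, and two neighbouring marks, with sign $+1$. Their signs add up to $0$, and their signed spans add up to $n$. For $M\ge3$, the signs of the groups disjoint from a given one add up to $-1$. The sum over unordered pairs of groups is therefore $2n\cdot n$. Proposition 2 now gives
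$$\langle|t_n|^2\rangle=2n-\frac{2n^2}N+O^*(N^{-2}).$$

### C. $k^{\rm th}$-Order Correlation

**Theorem 1.** *Fix integers $k,b\ge1$, and assume (H1)–(H3) with $r\ge b+k+3$. There are $c,C>0$ with the following property. For every large $N$ there are $T_*\le C\log N$ and a polynomial $\rho$ in the traces $t_m$, $0<|m|\le T_*$, such that*
$$\langle X\rangle=\langle X\rho\rangle_\beta+O(N^{-b})$$
*for all monomials $X$ of degree at most $k$ and length at most $N^c$. The polynomial $\rho$ does not depend on $X$. Its degree is at most $C$, and its coefficients are at most $(\log N)^C$ in modulus.*

*Proof.* We work with the truncated potentials. Let $\mathcal P_D$ be the span of the monomials of degree at most $D$ and length at most $\Lambda$. The Wick ordered monomials are defined by ${:}1{:}=1$ and
$${:}t_nY{:}\;=\Big(t_n-g|n|\frac{\partial}{\partial t_{-n}}\Big){:}Y{:}\,.\tag{3.3}$$
They form a basis of $\mathcal P_D$ which is orthogonal for $\langle\cdot\rangle_G$, with norms at least 1. The dimension of $\mathcal P_D$ is $O^*(1)$, and so are the coefficients of the change of basis in both directions.

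Put $D_{b+1}=k$. For $j=b,\dots,0$ choose $M_j$ so large that Propositions 1 and 2(ii) give errors $O^*(N^{-b-1})$ for monomials in $\mathcal P_{D_{j+1}}$, and put $D_j=D_{j+1}+M_j$.

We construct polynomials $\rho_j$ in the $t_m$ with $|m|\le T_j=O(\log N)$ such that
$$\Delta_j(X):=\langle X\rangle-\langle X\rho_j\rangle_\beta=O^*(N^{-j})\quad\text{for all monomials }X\in\mathcal P_{D_j}.\tag{3.4}$$
For $j=0$ take $\rho_0=1$ and $T_0=1$, and use (2.1) and Proposition 2(i).

Given $\rho_j$, choose $T=O(\log N)$ with $T\ge T_j$ and large enough for Proposition 2(ii). Put $T_{j+1}=30M_jT$. Call a Wick monomial $w\in\mathcal P_{D_{j+1}}$ *long* if it contains some $t_n$ with $|n|>T_{j+1}$, and *short* otherwise.

Let $w={:}t_nY{:}$ be long, with $n>T_{j+1}$. Apply (3.2) to each monomial of $t_n\cdot{:}Y{:}$. By (3.3),
$$w=Q-\frac1NP,$$
where $Q$ is a combination of the polynomials (3.1), $P\in\mathcal P_{D_j}$, and all coefficients are $O^*(1)$. The two propositions give $\Delta_j(Q)=O^*(N^{-b-1})$, and (3.4) applies to $P$. The case $n<0$ follows by conjugating $Q$ and $P$. Hence
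$$\Delta_j(w)=O^*(N^{-j-1})\quad\text{for long }w.\tag{3.5}$$

Now set
$$\rho_{j+1}=\rho_j+\sum_{w\ {\rm short}}\Delta_j(w)\,\frac{\bar w}{\langle|w|^2\rangle_G}.$$
By (2.4) and orthogonality, the added terms cancel $\Delta_j$ on short Wick monomials and leave it unchanged on long ones, in both cases up to $O^*(N^{-j-1})$. Together with (3.5), this proves (3.4) for $j+1$.

The coefficients added at $j=0$ are at most $(\log N)^C$, by (2.1) and Proposition 2(i) with $\ell=O(\log N)$. Those added later are $O^*(1/N)$. Take $\rho=\rho_{b+1}$ and $T_*=T_{b+1}$. Restoring the high modes by (2.8), we obtain
$$\langle X\rangle=\langle X\rho\rangle_\beta+O^*(N^{-b-1}),\tag{3.6}$$
which gives the theorem for small $c$. ∎

**Theorem 2 (no time reversal symmetry).** *Let $L=3$, with the hypotheses of Theorem 1. There are $c,C>0$ such that, for $C\log N\le|n_i|\le N^c$,*
$$\langle t_{n_1}\cdots t_{n_k}\rangle=\langle t_{n_1}\cdots t_{n_k}\rangle_G+O(N^{-b}).$$

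*Proof.* Let $X$ be this product, with all $|n_i|>T_*$. By (2.2),
$$\langle X\rho\rangle_2=\langle X\rho\rangle_G=\langle X\rangle_G\langle\rho\rangle_2.$$
Now apply (3.6) to $X$ and to $1$. ∎

For $k=2$ this gives $K_2=|\tau|+O(N^{-b})$. In the example with vanishing noise, $b$ is arbitrary.

**Theorem 3 (time reversal symmetry).** *Let $L=1$ and $k\ge2$, and assume (H1)–(H3) with $r\ge2k+6$. There are $c,C>0$ such that the following holds whenever $C\log N\le|n_i|\le N^c$ and $\sum n_i=0$.*

*For $k\ge3$,*
$$K_k=(-2)^{k-1}(k-2)!\,|\tau_1\cdots\tau_k|\,\big(1+O(N^{-1/2})\big).\tag{3.7}$$

*For $k=2$ and $\tau=|n_1|/N$,*
$$K_2=K_2^{\rm COE}-\frac{4\Sigma_N}{N^2}\,\tau^2+O(N^{-9/2}),\qquad\Sigma_N=\sum_{0<m\le T_*}\big(\langle|t_m|^2\rangle-2m\big),\tag{3.8}$$
*where $T_*$ is given by Theorem 1 with $b=5$, and $|\Sigma_N|\le(\log N)^C$.*

By (2.3), equation (3.8) implies
$$K_2=2\tau-\tau\ln(1+2\tau)+O\big(\tau^2N^{-2}(\log N)^C\big).$$
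This establishes the terms $2\tau-2\tau^2+2\tau^3$ throughout the range. It also establishes the next term $-\frac83\tau^4$ once $|n_1|$ exceeds a sufficiently large power of $\log N$.

*Proof.* Use (3.6) with $b=k+3$. Introduce commuting variables $s_1,\dots,s_k$ with $s_i^2=0$, and put
$$\Psi(s)=\frac{\langle\rho\,e^{\sum s_it_{n_i}}\rangle_1}{\langle e^{\sum s_it_{n_i}}\rangle_1}.$$
Then $\Psi(0)=1+O(N^{-b})$. Up to $O(N^{-b})$, the difference $\kappa-\kappa^{\rm COE}$ is the coefficient of $s_1\cdots s_k$ in $\log\Psi$.

By the moment–cumulant formula, each monomial of $\rho$ contributes to $\Psi$ a sum over partitions of its factors. A block $\mathcal B$ of a partition contributes the factor
$$\sum_{I\subset\{1,\dots,k\}}\Big(\prod_{i\in I}s_i\Big)\,\kappa^{\rm COE}\big(\mathcal B,(t_{n_i})_{i\in I}\big).$$
Each cumulant here is $O^*(N^{-|I|})$. For $|\mathcal B|=|I|=1$ it vanishes because $|n_i|>T_*$, and otherwise the bound follows from Lemma 1.

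Hence the coefficient of $\prod_{i\in I}s_i$ in $\Psi$ is $O^*(N^{-|I|})$, and the same holds in $\log\Psi$. Thus $\kappa=\kappa^{\rm COE}+O^*(N^{-k})$, and Lemma 1 gives (3.7).

Let $k=2$ and $n=|n_1|>T_*\deg\rho$. Cumulants with $|I|=1$ now vanish, since their indices cannot add up to zero. For $|I|=2$ there are three cases:

* A block of size one contributes zero.
* A block of size two must be $\{t_m,t_{-m}\}$, and it contributes $-16n^2m^2/N^3+O^*(N^{-4})$.
* A larger block contributes $O^*(N^{-4})$.

Therefore
$$\kappa-\kappa^{\rm COE}=-\frac{16n^2}{N^3}\sum_{0<m\le T_*}m^2\Big\langle\frac{\partial^2\rho}{\partial t_m\partial t_{-m}}\Big\rangle_1+O^*(N^{-4}).$$
Gaussian integration by parts gives
$$4m^2\Big\langle\frac{\partial^2\rho}{\partial t_m\partial t_{-m}}\Big\rangle_G=\big\langle(|t_m|^2-2m)\rho\big\rangle_G.$$
By (2.4) and (3.6), the right side is $\langle|t_m|^2\rangle-2m+O^*(1/N)$. Using (2.4) on the left side as well proves (3.8). The bound on $\Sigma_N$ follows from Proposition 2(i) and (2.8). ∎

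## IV. VERIFICATION OF THE RECURSION

### A. The Circular Ensembles

*Proof of Proposition 1.* The cycles of $Y'$ have no available slots. Thus $Q_XY'=Q_{XY'}$, and we may absorb $Y'$ into $X$.

For a set $\mathcal I$ of marks and a set $\mathcal V$ of available slots, let $\mathcal Q(\mathcal I,\mathcal V)$ be the operator inserted in (3.1), with the marks restricted to $\mathcal I$ and the slots to $\mathcal V$. We expand $\langle Q_X\rangle_\beta$ into expressions
$$\pm N^{-p}\,W\big(\mathcal Q(\mathcal I,\mathcal V)\,O_1\cdots O_p\langle\mathbf U\rangle_\beta\big)\tag{4.1}$$
with three properties:

* (a) Each $O$ is an $E_{u_iv}$ or an $S_{u_iu}$, and different $O$'s have different $i$.
* (b) No $O$ acts on a mark in $\mathcal I$ or a slot in $\mathcal V$.
* (c) Every available slot outside $\mathcal V$ conflicts with the backward slot of some $E$ among the $O$'s.

Initially $p=0$. Call an operator *special* if it is an $S$, or if it is an $E$ whose backward slot is unavailable or conflicts with that of another $E$.

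**Producing special operators.** Take $u_i\in\mathcal I$, and temporarily fix the choices for the other marks in $\mathcal I$. The sum over the choices for $u_i$ is $1-N^{-1}\sum'_vE_{u_iv}$, where $v$ runs over the slots of $\mathcal V$ that conflict with no chosen slot. By (b), this operator commutes with the $O$'s. By (2.5), it acts on $\langle\mathbf U\rangle_\beta$ as
$$\frac1N\Big(\sum\nolimits''_vE_{u_iv}-\sum_{u\ne u_i}S_{u_iu}\Big),$$
where $\sum''$ runs over all the other backward slots.

Place each new operator to the right of the $O$'s, and remove $u_i$ from $\mathcal I$. To recover the form (4.1), proceed as follows.

* For $S_{u_iu}$ with $u\in\mathcal I$, freeze the choice made for the mark $u$.
* For $E_{u_iv}$ with $v\in\mathcal V$, freeze the marks whose chosen slots conflict with $v$, together with those slots. There are one or two of them. Remove from $\mathcal V$ all slots conflicting with $v$.
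* In the remaining cases, freeze nothing.

Frozen marks leave $\mathcal I$. Their operators $E$, if any, join the $O$'s on the left, and the slots conflicting with theirs leave $\mathcal V$. The sum over the unfrozen choices is again an operator $\mathcal Q$, and (a)–(c) still hold. The new operator is special, and at most three marks have left $\mathcal I$.

Repeat this $m=\lfloor M/3\rfloor$ times and then expand the remaining $\mathcal Q$. We obtain $O^*(1)$ terms. Each is $\pm N^{-p}$ times the mean of a diagram with $p$ operators, at least $m$ of them special. By (2.1) and Hölder's inequality, it suffices to show that the number $n_0$ of null loops is at most $p-m/5$.

**Counting null loops.** Let there be $p_E$ operators $E$, of which $p'$ are special, and $p_S$ operators $S$. There are $p_E$ backward arcs.

A loop that meets no $E$ contains a letter, since the operators $S$ only permute legs. All its letters are of one kind, so it is not null. Hence
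$$n_0\le p_E=p-p_S.$$

Call a backward arc *perfect* if it is the only backward arc of a null loop. If $q$ backward arcs are not perfect, then $n_0\le p_E-q/2$.

Each special $E$ borders a backward arc with at most $2T$ letters, so there are at least $p'/2$ such arcs. If one of them is perfect, its loop contains a corner of an $S$. Otherwise the forward part of the loop would be a single arc running from mark to mark, with at least $30T$ letters. Thus $q\ge p'/2-2p_S$, which gives
$$n_0\le p-p'/4.$$
Since $p_S+p'\ge m$, the two bounds imply $n_0\le p-m/5$. ∎

### B. Close Encounters of Classical Orbits

Write an orbit as $x=(x^+,x^-)$, its forward and backward parts. Call it *matched* if there is a type preserving bijection $\pi$ from backward to forward sites with $\|x_v-x_{\pi v}\|\le\eta$ for all $v$.

A *relation* is a nonzero vector $\lambda=\delta_u+\delta_{u'}-\delta_w-\delta_{w'}$ on the forward sites. The sites may repeat, so differences $\delta_u-\delta_w$ are included. The orbit *satisfies* $\lambda$ if $\|\lambda\cdot x\|\le10a\eta$. A forward site is *singular* if it lies in the support of a satisfied relation. Put
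$$R=\lceil4\log(1/\eta)\rceil,\qquad h=\Big\lfloor\frac{\log(1/\eta)}{4\log(a+2)}\Big\rfloor.$$
Let $d(x^+)$ be the largest number of singular sites at mutual distances greater than $R$. Sites on different cycles are at infinite distance.

For a matched orbit, (2.7) gives
$$\|x_{\pi(v-1)}+x_{\pi(v+1)}-x_{\pi v-1}-x_{\pi v+1}\|\le(a+3)\eta.$$
If neither neighbour of $\pi v$ is singular, it follows that $\{\pi(v-1),\pi(v+1)\}=\{\pi v-1,\pi v+1\}$ as multisets. By induction, if no site within distance $s_0$ of $\pi v$ is singular, then for one fixed choice of sign
$$\pi(v\pm s)=\pi v+s\qquad(|s|\le s_0).\tag{4.2}$$
For $L=3$ the sign is $+$, because $\pi$ preserves types.

**Lemma 5.** *There is $\gamma>0$, depending only on $a,C_0,\nu$, such that for fixed $D$ and $M\ge0$, and $X$ of degree at most $D$ and length at most $\Lambda$,*
$$\sum_{x\ {\rm matched},\ d(x^+)\ge M}A_x\le C(\ell+2)^CN^{-\gamma\max(M-D,0)}.$$

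*Proof.* **Step 1: the number of partners.** Fix $x^+$ and write $d=d(x^+)$. Divide each backward cycle into blocks of between $h$ and $2h$ sites. A cycle shorter than $h$ is a single block. Given a matched $x^-$ and its bijection $\pi$, record $(\pi v,\pi(v+1))$ at the first site $v$ of each block.

This list determines $x^-$. Two candidates with the same list differ by at most $2\eta(a+2)^{2h}\le2\eta^{1/2}$ at every site, by (2.7). For nearby lifts, their integer vectors in (2.10) then differ by less than 1 in each entry, so the candidates coincide.

Call a block *irregular* if $\pi$ maps all its sites to within distance $R$ of singular sites. At most $(4R+1)d$ sites are that close to a singular site. Since $\pi$ is injective, there are at most $D+(4R+1)d/h$ irregular blocks.

For every other block, (4.2) shows that its entry determines the next entry. The list is therefore specified by one entry per cycle, the positions of the irregular blocks, and the entries following them. As $R/h$ is bounded,
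$$\#\{x^-\text{ matched to }x^+\}\le(\ell+2)^{C_1(d+D)},\tag{4.3}$$
where $C_1$ depends only on $a$.

**Step 2: the effect of changing $m$.** On the forward cycles, (2.10) gives
$$x(m+\theta)-x(m)=\bar H^{-1}\theta.$$
Here $\bar H$ has the form of $H$, with $a+V_t''$ replaced by mean values in $[3,a+1]$.

Lift a cycle to $\mathbb Z$, and let $G$ be the Green function of the lifted operator. It is symmetric and positive, and $\bar H^{-1}$ is its sum over periodic images. The continued fraction for the decaying solutions shows that $G(w,w)\in[1/(a+1),1]$. It also shows that each step away from $w$ divides $G(\cdot,w)$ by a number in $[2.6,a+1]$.

In particular, adding $\delta_w$ to $m$ moves the orbit by a bounded amount in the $\ell^1$ norm. The derivatives $\partial_t\log\det H=V_t'''\,(H^{-1})_{tt}$ are bounded, so
$$A^2_{x(m+\delta_w)}\ge e^{-C_2}A^2_{x(m)}.\tag{4.4}$$

Now let $\lambda$ be a relation, and let $u\in{\rm supp}\,\lambda$ lie on a cycle with more than $2R$ sites. The support has at most four sites. So there is $u'\in{\rm supp}\,\lambda$, within distance $3h$ of $u$, such that $u'+1,\dots,u'+h$ are not in the support. Put $w_i=u'+4i$ for $1\le i\le q=\lfloor h/C_3\rfloor$, where $C_3$ is a large constant depending on $a$. We claim that, for every $\bar H$ and every nonzero $\theta\in\{-1,0,1\}^q$,
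$$\eta^{1/2}\le\Big|\lambda\cdot\bar H^{-1}\sum_i\theta_i\delta_{w_i}\Big|\le\frac14.\tag{4.5}$$

To see this, extend $\lambda$ periodically. For $t\le u'$, the ratio $G(t,w_i)/G(u',w_i)$ does not depend on $i$. These sites therefore contribute $\alpha\sum_i\theta_iG(u',w_i)$ for a single number $\alpha$, with $|\alpha|\le5$. The entries of $\lambda$ with sign opposite to $\lambda_{u'}$ have total modulus at most 2 per period. Thus
$$|\alpha|\ge1-2/2.6-o(1)\ge1/5.$$
The numbers $G(u',w_i)$ decrease by factors of at least $2.6^4$, so
$$\tfrac12(a+1)^{-1-4q}\le\Big|\sum_i\theta_iG(u',w_i)\Big|\le\tfrac1{40}.$$
The sites $t>u'+h$ contribute $O(2.6^{-(h-4q)})$, which is negligible in comparison when $C_3$ is large. Since $(a+1)^{-4q}\ge\eta^{1/4}$, this proves (4.5).

**Step 3: many relations are unlikely.** Suppose $d(x^+)\ge d>D$, and take $d$ singular sites at mutual distances greater than $R$. Discard those on cycles with at most $2R$ sites. There is at most one on each such cycle.

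Choose a remaining site and a satisfied relation containing it. Discard the sites within distance $R$ of the support of this relation, of which there are at most eight. Repeating this gives $p=\lceil(d-D)/8\rceil$ pairs $(u^{(j)},\lambda^{(j)})$. Each $u^{(j)}$ is at distance greater than $R$ from all earlier supports. There are at most $(\ell+2)^{5p}$ possible sequences of pairs.

Fix one sequence, and let $\mathcal B$ be the set of forward orbits satisfying all its relations. Step 2 attaches $q$ sites to each pair. They lie within distance $4h$ of $u^{(j)}$, so these $p$ groups of sites are disjoint. Consider the map
$$(m,\theta)\mapsto m+\theta,\qquad m\in\mathcal B,\quad\theta\in\{0,1\}^{pq},$$
with values in the set of forward orbits. It is injective.

Indeed, suppose $m+\theta=m'+\theta'$ with $\theta\ne\theta'$, and choose representatives with $m'-m=\theta-\theta'$. Let $j$ be the first group on which $\theta$ and $\theta'$ differ. Later groups are at distance at least $R-4h$ from ${\rm supp}\,\lambda^{(j)}$, so they change $\lambda^{(j)}\cdot x$ by at most $\eta$. By (4.5),
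$$\|\lambda^{(j)}\cdot(x(m')-x(m))\|\ge\eta^{1/2}-\eta>20a\eta.$$
Thus the two orbits cannot both satisfy $\lambda^{(j)}$.

By injectivity, (4.4) and (2.9),
$$(1+e^{-C_2})^{pq}\sum_{x^+\in\mathcal B}A_{x^+}^2\le C.$$
Since $q$ is comparable with $\log N$, there is $\gamma_1>0$ such that
$$\sum_{d(x^+)\ge d}A_{x^+}^2\le C\big((\ell+2)^5N^{-\gamma_1}\big)^{\max(d-D,0)/8}.\tag{4.6}$$
For $d\le D$ this is just (2.9).

**Step 4: summation.** Combine (4.3) with (4.6) and sum over $d\ge M$. For small $c$ the series is geometric beyond $d=D$, and
$$\sum_{x\ {\rm matched},\ d(x^+)\ge M}A_{x^+}^2\le C(\ell+2)^CN^{-\gamma_1\max(M-D,0)/8}.$$
Exchanging forward and backward, with $M=0$, gives $\sum_{x\ \rm matched}A_{x^-}^2\le C(\ell+2)^C$. Since $A_x=A_{x^+}A_{x^-}$, the Cauchy–Schwarz inequality proves the lemma with $\gamma=\gamma_1/16$. ∎

### C. The Kicked Map

*Proof of Proposition 2.* **Step 1: $Q_X$ as a path sum.** Locate each slot at the site of its wire. For a mark $u_i$ and an available slot $v$, put
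$$\chi_{i,v}(x)=\prod_{s=0}^{LT-1}\chi(x_{u_i+s}-x_{v\pm s}),$$
with $+$ if $v$ is a row leg and $-$ if it is a column leg. With the same summation as in (3.1), define
$$f=\sum_I(-1)^{|I|}\sum_{(v_i)}\prod_{i\in I}\chi_{i,v_i}.\tag{4.7}$$
For part (i) we take $f=1$ instead.

In each term of $Z[f]$, the stretches of $T$ letters that start at the chosen marks and slots are disjoint. Sum over the interior sites of one pair of stretches. The result is a matrix element of the map in Lemma 3, up to conjugations by $B_0^{\pm1/2}$. For a column leg we use here the symmetry of $U$.

If $(p,q)$ and $(p',q')$ are the indices at the two ends, this element is $N^{-1}\delta_{pq}\delta_{p'q'}$, up to any prescribed power of $1/N$. By unitarity, that is exactly the result of applying $N^{-1}E_{u_iv_i}$ to the two stretches without the factors $\chi$.

At most $4M$ indices remain to be summed. The other factors are entries of unitary matrices and at most $D$ uncut traces. Hence, for $T\ge C\log N$ with $C$ large,
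$$Z[f]=Q_X+O(N^{-b}).$$
The same counting shows that $|Z[f]|\le N^C$ for arbitrary real potentials.

**Step 2: extracting a Gaussian average.** Condition on the coefficients with $|j|>J$, and let $\psi$ be the joint density of the others. Let $\mathcal D$ be $\frac12(J/2\pi N)^2$ times the Laplacian in these variables. By (H2),
$$\|\mathcal D^i\psi\|_1\le C_i(J^3/N)^i\le C_iN^{-i/2}.$$
Put $\tilde\psi=\sum_{i<i_0}(-\mathcal D)^i\psi/i!$. This signed density is supported in ${\rm supp}\,\psi$, and $\|\tilde\psi\|_1\le2$. The heat semigroup contracts $L^1$, so differentiating $e^{\theta\mathcal D}\sum_{i<i_0}(-\theta\mathcal D)^i\psi/i!$ in $\theta$ gives
$$\|e^{\mathcal D}\tilde\psi-\psi\|_1\le CN^{-i_0/2}.$$

Take $i_0$ large. Up to $O(N^{-b})$, we may average $Z[f]$ with $e^{\mathcal D}\tilde\psi$ in place of $\psi$. The Gaussian convolution can be done inside the path sum, where it multiplies $f$ by
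$$\Gamma(x)=\exp\Big(-\frac{J^2}2\sum_{l}\sum_{|j|\le J}\mu_{l,j}(x)^2\Big),\qquad\mu_{l,j}(x)=\sum_{t\ \text{of type}\ l}\epsilon_t\varphi_j(x_t).$$
It remains to bound $Z[\Gamma f]$ uniformly over the realizations of the potentials.

**Step 3: only matched orbits contribute.** On the strip $|{\rm Im}\,z|_\infty\le y_0$ we have
$$|\Gamma|\le\exp(CJ^5\ell^2y_0^2)\le2,\qquad|f|\le2(2\ell+1)^M.$$

We claim that an orbit with $\sum\mu_{l,j}^2\le1/4$ is matched. Divide its positions of one type into clusters, separated by gaps greater than $\eta/\ell$. Each cluster has diameter at most $\eta$.

Let $\phi$ be the trapezoidal function that equals 1 on the interval spanned by one cluster and falls to 0 over a distance $\eta/\ell$. Then $\|\phi\|_2\le1$. The part of its Fourier series with $|j|>J$ is uniformly $O(\ell/\eta J)$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{t\ \text{of type}\ l}\epsilon_t\phi(x_t)\Big|\le\frac12+\frac{C\ell^2}{\eta J}<1.$$
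The sum is an integer, so it vanishes. Every cluster thus has equally many forward and backward sites, which proves the claim.

Within distance $2y_0$ of an unmatched orbit we therefore have ${\rm Re}\sum\mu_{l,j}^2\ge1/5$, and so $|\Gamma|\le e^{-J^2/10}$. There are at most $(a+2)^\ell$ orbits and $\ell=o(J)$. Their total contribution in Lemma 2 is smaller than every power of $1/N$. Lemma 5 with $M=0$ now proves (i).

**Step 4: cancellation at an undisturbed mark.** Let $x$ be matched, and suppose that some mark $u_i$ has no singular site within distance $10LT$. We show that $f$ is negligible near $x$. Here *negligible* means $O^*(e^{-N^{1/5}})$ on the neighbourhood in Lemma 2.

By (4.2), the neighbourhood of $u_i$ is matched rigidly to a stretch of a backward cycle. That cycle has at least $20T$ letters. The stretch determines an available slot $v^*$, and $\chi_{i,v^*}-1$ is negligible by (2.11).

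For any mark $u_{i'}$ and available slot $v$, (2.11) shows that $\chi_{i',v}$ is negligible unless
$$\|x_{u_{i'}+s}-x_{\pi(v\pm s)}\|\le6\eta\qquad(0\le s<LT).$$
If one of the two sites in this inequality is not singular, the two sites must be equal. This has two consequences:

* $\chi_{i,v}$ is negligible for every $v\ne v^*$.
* If $i'\ne i$ and $v$ conflicts with $v^*$, then $\chi_{i',v}$ is negligible. Indeed, $\pi(v\pm s)$ lies within distance $3LT$ of $u_i$, so it is not singular and differs from $u_{i'}+s$.

The remaining terms of (4.7) come in pairs. One has $i\notin I$, and the other is obtained from it by adding $i$ with $v_i=v^*$. The two have opposite signs and cancel up to a negligible error. Hence $f$ is negligible near $x$. The total contribution of all such orbits is again smaller than every power of $1/N$.

For every other matched orbit, each mark has a singular site within distance $10LT$. The marks are at least $30LT$ sites apart and $T\ge R$, so $d(x^+)\ge M$. Lemmas 2 and 5 give
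$$Z[\Gamma f]=O^*(N^{-\gamma(M-D)}).$$
This proves (ii) for $M\ge D+b/\gamma$. ∎

## V. CONCLUSION

For kicked cat maps satisfying (H1)–(H3), and at times up to a small power of $N$, the averaged spectral correlations reduce to those of a reweighted circular ensemble. The accuracy is any power of $1/N$ that the smoothness allows. At times beyond $C\log N$, Wick's rule holds to this accuracy in the unitary class. In the orthogonal class we obtain the Sieber–Richter term, the following terms of $K_2$ as stated after Theorem 3, and the leading term of every higher connected form factor. The dynamical input is exponential mixing and an upper bound on the weight of orbits with many close encounters. Unitarity fixes the values of the off-diagonal terms.

Several questions remain. Our exponent $c$ is small, so we prove nothing on the scale of the mean level spacing. The average over potentials is essential to the argument. We have not evaluated the constant $\Sigma_N$ in (3.8), which should be expressible through short periodic orbits. Finally, the polynomials (3.1) and Proposition 1 do not depend on the model. An extension to other chaotic maps therefore requires only a counterpart of Proposition 2.

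## APPENDIX A: CUMULANTS OF THE COE

We prove Lemma 1. Apply $W$ to (2.5) for $X=t_nY$ with $n>0$, taking $u$ on the cycle of $t_n$. Of the other slots on this cycle, $n-1$ split it and $n$ reverse a part of it. Each of the $2|m|$ slots of another factor $t_m$ merges the two cycles. Thus
$$\Big\langle\Big((N+n)t_n+\sum_{p=1}^{n-1}t_pt_{n-p}\Big)Y+2\sum_mm\,t_{n+m}\frac{\partial Y}{\partial t_m}\Big\rangle_1=0.$$

Denote cumulants by their indices, and let $I$ be a list of $k-1$ nonzero indices with sum $-n$. Taking for $Y$ a formal exponential gives
$$(N+n)\kappa(n,I)+\sum_{p=1}^{n-1}\Big[\kappa(p,n-p,I)+\sum_{I_1\sqcup I_2=I}\kappa(p,I_1)\kappa(n-p,I_2)\Big]+2\sum_{m\in I}m\,\kappa(n+m,I\setminus m)=0.$$
Here $\kappa(0)=N$. All other first cumulants vanish, as do all higher cumulants containing an index $0$.

Define $\kappa'$ by subtracting $2|n|$ from each $\kappa(n,-n)$ and leaving the other cumulants unchanged. For $k=3$ and $I=(m_1,m_2)$, the terms without $\kappa'$ are
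$$8|m_1m_2|\,\mathbb 1_{m_1,m_2<0}+4(m_1|m_2|+m_2|m_1|)=0.$$
Collecting the other terms, we find
$$(N+n)\kappa'(n,I)+\sum_p\Big[\kappa'(p,n-p,I)+\sum_{I_1\sqcup I_2=I}\kappa'(p,I_1)\kappa'(n-p,I_2)\Big]=\begin{cases}-2n^2,&k=2,\\[4pt]-2\displaystyle\sum_{m\in I}|m|\,{\rm sgn}(n+m)\,\kappa'(n+m,I\setminus m),&k\ge3.\end{cases}\tag{A1}$$

We claim that, for each $j\ge0$, every $\kappa'$ of order $k\ge2$ is $O^*(N^{-\min(k-1,j)})$. For $j=0$ this follows from (2.1). Equation (A1) gives the step from $j$ to $j+1$, because the orders in each product add up to $k+1$ and lengths do not increase. Hence $\kappa'=O^*(N^{1-k})$.

The sum over $p$ in (A1) is therefore $O^*(N^{1-k})$. For $k=2$ this gives $\kappa'=-2n^2/N+O^*(N^{-2})$.

For $k\ge3$, insert the result of order $k-1$ on the right side of (A1). Since $\sum_{m\in I}(n+m)=(k-2)n$, we obtain the stated formula with $c_k=-2(k-2)c_{k-1}$. ∎

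## APPENDIX B: LOCALIZATION ON PERIODIC ORBITS

We prove Lemma 2. The function $e(N\Phi)f$ is 1-periodic on the lattice $N^{-1}\mathbb Z^\ell$. Multiply it by $e^{-\theta x\cdot x}$ and sum over the whole lattice. As $\theta\to0$, this sum divided by $(\pi/\theta)^{\ell/2}$ tends to $N^{\ell/2}Z[f]$. By Poisson summation, the same sum equals
$$N^\ell\sum_{m\in\mathbb Z^\ell}\int e(N\Phi_m(z))f(z)e^{-\theta z\cdot z}\,dz,\qquad\Phi_m=\Phi-\sum_t\epsilon_tm_tz_t.$$

The critical point of $\Phi_m$ is $x=x(m)$. Deform the integration to the contour $\mathcal C_m$ given by
$$z_t=x_t+s_t+i\epsilon_ty_t,\qquad y_t=\max(-y_0,\min(s_t,y_0)),\qquad s\in\mathbb R^\ell.$$

Replacing $m$ by $m+H_0p$ with $p\in\mathbb Z^\ell$ translates the contour by $p$ and leaves $|e(N\Phi_m)f|$ unchanged. Also, $\sum_p|e^{-\theta(z+p)\cdot(z+p)}|\sim(\pi/\theta)^{\ell/2}$ uniformly on the strip. Letting $\theta\to0$, we obtain
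$$|Z[f]|\le N^{\ell/2}\sum_{m\in\mathbb Z^\ell/H_0\mathbb Z^\ell}\int_{\mathcal C_m}e^{-2\pi N\,{\rm Im}\,\Phi_m}|f|\,|dz|.$$

On the contour, ${\rm Im}\,\Phi_m=y\cdot\bar Hs+O(\ell y_0^3)$, where $\bar H$ is the mean of $H$ on the segment from $x$ to $x+s$. The error is harmless because $N\ell y_0^3\le N^{-1/10}$.

In the box $|s|_\infty\le y_0$ we have $y=s$ and $|dz|=2^{\ell/2}ds$. We may replace $\bar H$ by $H(x)$ with an error of the same order. Since
$$N^{\ell/2}2^{\ell/2}\int e^{-2\pi N\,s\cdot H(x)s}\,ds=A_x,$$
the boxes give the first term of the lemma.

For all $s$, monotonicity of $y_t$ as a function of $s_t$ gives
$$y\cdot\bar Hs\ge\sum_ty_ts_t+\sum_t(y_{t+1}-y_t)(s_{t+1}-s_t)\ge\sum_ty_ts_t.$$
Outside the box, the last sum is at least $y_0^2$. Moreover $\int e^{-\pi Ny_ts_t}ds_t\le CN^{-1/2}$. The exterior regions of all the orbits together therefore contribute at most $C^\ell e^{-\pi N^{1/5}}\sup|f|$. This gives the second term. ∎

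## APPENDIX C: RELAXATION OF A PAIR OF PATHS

We prove Lemma 3. Let $O_{\xi,\zeta}$ be the matrix with entries $e(\zeta q/N)$ at the positions $(q+\xi,q)$ and zeros elsewhere. These matrices form an orthogonal basis with equal norms. Represent $\xi,\zeta\in\mathbb Z_N$ by integers of modulus at most $N/2$. A direct calculation gives
$$\mathcal T_lO_{\xi,\zeta}=\chi(\xi/N)\sum_{\mu\in\mathbb Z}\hat w_\xi(\mu)\,e\Big(\frac{a\xi^2/2-\xi\xi'}N\Big)O_{\xi',-\xi},\qquad\xi'=\zeta+a\xi+\mu,\tag{C1}$$
where $\hat w_\xi$ are the Fourier coefficients of $w_\xi(x)=e\big(N[V_l(x+\xi/N)-V_l(x)]\big)$.

The identity is multiplied by $\chi(0)=1+O(e^{-N^{1/5}})$, and the traceless matrices form an invariant subspace. Since the maps are contractions, it suffices to show that a block of $C\log N$ periods has norm at most $N^{-1/3}$ on this subspace. The lemma then follows by taking powers.

Shifting the contour by $\pm iN^{-1/5}$ gives
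$$|\hat w_\xi(\mu)|\le\exp\big(-2\pi N^{-1/5}(|\mu|-|\xi|)\big).\tag{C2}$$
Put $\Xi=N^{1/4}$. By (C2) and (2.11), we may restrict every step to $|\xi|\le4\eta N$ and $|\mu|\le|\xi|+\Xi$. The error in norm is smaller than every power of $1/N$.

Expand the product of the restricted steps as a sum over sequences $\xi_t$. In the interior of the block, the congruence $\xi_{t+1}+\xi_{t-1}\equiv a\xi_t+\mu_t$ modulo $N$ is an equality, because all its terms are $o(N)$. Thus $p_t=|\xi_t|-\Xi$ satisfies
$$3p_t\le p_{t-1}+p_{t+1}.\tag{C3}$$
Iterating (C3) shows that $|\xi_t|\le2\Xi$ at all times more than $3\log N$ steps from both ends. We may therefore insert, at every step in the middle of the block, the projector $\Pi$ onto $|\xi|,|\zeta|\le2\Xi$.

Let $\mathcal K_l$ be composition with the classical step $(x,y)\mapsto(y,ay+V_l'(y)-x)$ on $L^2(\mathbb T^2)$. In the basis $e(\zeta x+\xi y)$, it is given by (C1) with $w_\xi=e(\xi V_l')$, without the cutoff and the phase. For $|\xi|\le2\Xi$, the two functions $w_\xi$ differ uniformly by $O(\Xi^2/N)$. Between the projectors, the phase is $1+O(\Xi^2/N)$. Identifying the normalized bases, we get
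$$\|\Pi\mathcal T_l\Pi-\Pi\mathcal K_l\Pi\|=O(N^{-1/2}).$$

The bounds (C2) and (C3) also hold for the classical steps. By (C3), a sequence whose two ends lie in the range of $\Pi$ stays in that range. The intermediate projectors in the classical product can thus be removed, again with an error smaller than every power of $1/N$.

If the middle of the block has $s$ periods, it therefore equals
$$\Pi(\mathcal K_{L-1}\cdots\mathcal K_0)^s\Pi+O(sN^{-1/2}).$$
The classical product is composition with the $s$-th iterate of a map of our family. By exponential mixing, the first term has norm at most $C\Xi^Ce^{-s/C}$ on functions of mean zero. Taking $s$ to be a large multiple of $\log N$ gives the bound $N^{-1/3}$. ∎

## REFERENCES

[1] O. Bohigas, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] J. H. Hannay and A. M. Ozorio de Almeida, J. Phys. A **17**, 3429 (1984); M. V. Berry, Proc. R. Soc. A **400**, 229 (1985).

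[3] P. Shukla, *Higher Order Correlations in Quantum Chaotic Spectra*, arXiv:cond-mat/9611215.

[4] N. Argaman, F.-M. Dittes, E. Doron, J. P. Keating, A. Yu. Kitaev, M. Sieber and U. Smilansky, Phys. Rev. Lett. **71**, 4326 (1993).

[5] M. Sieber and K. Richter, Phys. Scr. **T90**, 128 (2001).

[6] S. Müller, S. Heusler, P. Braun, F. Haake and A. Altland, Phys. Rev. Lett. **93**, 014103 (2004). For a review see S. Müller and M. Sieber, arXiv:2605.19019.

[7] T. Nagao and S. Müller, J. Phys. A **42**, 375102 (2009); S. Müller and M. Novaes, Phys. Rev. E **98**, 052207 (2018), and arXiv:1807.10186.

[8] F. Faure, Ann. Inst. Fourier **57**, 2525 (2007), arXiv:nlin/0610004; F. Faure and M. Tsujii, Astérisque **375** (2015).

[9] J. Moy, *Smooth spectral statistics of random perturbations of Schrödinger operators near Anosov energy levels*, arXiv:2610.09869; see also arXiv:2610.09046.

[10] Z. Rudnick, Geom. Funct. Anal. **33**, 1581 (2023).

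[11] G. Berkolaiko, H. Schanz and R. S. Whitney, Phys. Rev. Lett. **88**, 104101 (2002); P. Kos, M. Ljubotina and T. Prosen, Phys. Rev. X **8**, 021062 (2018).

[12] E. B. Bogomolny and J. P. Keating, Phys. Rev. Lett. **77**, 1472 (1996).

[13] V. E. Kravtsov and A. D. Mirlin, JETP Lett. **60**, 656 (1994).

[14] M. R. Zirnbauer, in *Supersymmetry and Trace Formulae: Chaos and Disorder* (Plenum, New York, 1999).

[15] S. Nonnenmacher, Nonlinearity **16**, 1685 (2003); A. Fannjiang, S. Nonnenmacher and L. Wołowski, Ann. Henri Poincaré **7**, 161 (2006).

[16] T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015).

[17] P. Diaconis and M. Shahshahani, J. Appl. Probab. **31A**, 49 (1994); P. Diaconis and S. N. Evans, Trans. Amer. Math. Soc. **353**, 2615 (2001).

[18] F. Haake, M. Kuś, H.-J. Sommers, H. Schomerus and K. Życzkowski, J. Phys. A **29**, 3641 (1996).

[19] N. S. Witte and P. J. Forrester, J. High Energy Phys. **02** (2015) 173.

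[20] J. H. Hannay and M. V. Berry, Physica D **1**, 267 (1980); P. A. Boasman and J. P. Keating, Proc. R. Soc. A **449**, 629 (1995).

[21] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics **470** (Springer, 1975); S. Gouëzel and C. Liverani, Ergodic Theory Dynam. Systems **26**, 189 (2006).
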